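\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\val}{\mathrm{val}}
\newcommand{\dom}{\mathrm{Dom}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}{Claim}

\title{Deterministic Approximation Schemes for Clustering of\\ Axis-Parallel Affine Subspaces under Any Monotone Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $\Delta$-point is a vector of $\R^d$ with at most $\Delta$ missing entries, or equivalently an axis-parallel affine subspace of dimension at most $\Delta$. Eiben et al.\ gave a randomized $(1+\epsilon)$-approximation for $k$-means clustering of $n$ such points, and Cho and Oh reduced its running time to $2^{\widetilde\Oh(\Delta^4k^2/\epsilon)}nd$. We give a \emph{deterministic} scheme that minimizes \emph{any monotone norm} of the vector of distances to the centers. For $k$-means, $k$-median and $k$-center it runs in time $2^{\widetilde\Oh(k\Delta+k/\epsilon)}nd$. For a general norm, given by a subgradient oracle, it loses one logarithmic factor. We also compute, deterministically and in linear time, a list of $2^{\widetilde\Oh(k\Delta/\epsilon)}$ tuples that contains nearly optimal $k$-means centers for every partition of the input. This exponent is optimal for such lists up to a logarithmic factor.
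\end{abstract}

\section{Introduction}

In center-based clustering one summarizes a set of points of $\R^d$ by $k$ centers, and judges the summary by the vector of distances from the points to their nearest centers. The $\ell_2$, $\ell_1$ and $\ell_\infty$ norms of this vector give $k$-means, $k$-median and $k$-center. Other norms express other demands. A weighted maximum gives priority $k$-center, and the largest total distance within one of several population groups gives socially fair $k$-median.

Real records often lack some of their entries. Gao, Langberg, and Schulman~\cite{GLS08} modeled a record with at most $\Delta$ missing entries, a \emph{$\Delta$-point}, by the affine subspace of all its completions. Its distance to a center is then measured on the specified coordinates only. All the objectives above still make sense, but the triangle inequality fails: two centers can both be close to a $\Delta$-point and be arbitrarily far from each other.

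Eiben, Fomin, Golovach, Lochet, Panolan, and Simonov~\cite{EFG21} showed that $k$-means of $\Delta$-points nevertheless has a $(1+\epsilon)$-approximation in time $2^{\Oh(\frac{\Delta^7k^3}{\epsilon}\log\frac{k\Delta}{\epsilon})}n^2d$. Cho and Oh~\cite{CO21} improved this to $2^{\Oh(\frac{\Delta^4k}{\epsilon}(\log\frac{\Delta}{\epsilon}+k))}nd$. Both algorithms are randomized, and both rely on the fact that the $k$-means cost is a sum over coordinates. Our main theorem needs neither randomness nor this decomposition, and its exponent is nearly linear in $k\Delta+k/\epsilon$.

Throughout, $\Delta\ge1$ and $0<\epsilon\le1/2$. For a norm $f$, let $T_f$ be the time needed to compute a subgradient, and let $\kappa_f$ be the ratio between the largest and the smallest value of $f$ on a standard basis vector. Thus $\kappa_f=1$ if $f$ is symmetric. Precise definitions are in Section~\ref{sec:prelim}.

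\begin{theorem}\label{thm:main}
For every monotone norm $f$, clustering of $n$ $\Delta$-points in $\R^d$ with $k$ centers and objective $f$ has a deterministic $(1+\epsilon)$-approximation algorithm with running time
\[
\Gamma\cdot(nd+T_f)\log(2n\kappa_f),\qquad\text{where}\quad
\Gamma=2^{\Oh\left(k\left(\Delta+\frac1\epsilon\right)\log\frac{\Delta}{\epsilon}\,\log\frac{k\Delta}{\epsilon}\right)}.
\]
For $k$-means, $k$-median, $k$-center, and the sum of the $\ell$ largest distances, the running time is $\Gamma\cdot nd$.
\end{theorem}

For $k$-means we prove a second bound. It has a single logarithm in the exponent, and it applies to arbitrary partitions. For a set $Q$ of $\Delta$-points, let $\cost(Q,c)$ be the sum of their squared distances to $c$, and let $\cost(Q)=\min_c\cost(Q,c)$.

\begin{theorem}\label{thm:list}
Given a set $P$ of $n$ $\Delta$-points in $\R^d$, one can deterministically compute, in time $2^{\Oh(\frac{k\Delta}{\epsilon}\log\frac{k\Delta}{\epsilon})}nd$, a list of $2^{\Oh(\frac{k\Delta}{\epsilon}\log\frac{k\Delta}{\epsilon})}$ $k$-tuples of centers with the following property. For every partition $(P_1,\dots,P_k)$ of $P$, some tuple $(c_1,\dots,c_k)$ of the list satisfies
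\[
\sum_{j=1}^k\cost(P_j,c_j)\le(1+\epsilon)\sum_{j=1}^k\cost(P_j).
\]
\end{theorem}

The best tuple of the list is a $(1+\epsilon)$-approximation for $k$-means. The exponent of this deterministic algorithm is smaller than that of Cho and Oh by a factor $\Omega(\Delta^3)$ for all values of the parameters. The list also handles any side constraint for which the cheapest feasible assignment to given centers can be computed. Bounds on the cluster sizes are an example, by minimum-cost flow. In Proposition~\ref{prop:lower} we show that such lists can require $2^{\Omega(k\Delta/\epsilon)}$ tuples, so the additive exponent of Theorem~\ref{thm:main} is impossible for them.

\subsection{Related Work}

For complete points, Kumar, Sabharwal, and Sen~\cite{KSS10} gave randomized schemes for $k$-means and $k$-median with running time $2^{(k/\epsilon)^{\Oh(1)}}nd$. Cohen-Addad, Saulpic, and Schwiegelshohn~\cite{CSS23} gave deterministic schemes whose running time is polynomial in $nd$. Abbasi et al.~\cite{ABB23} introduced clustering under general monotone norms and obtained a randomized scheme, which uses the triangle inequality. Lists of candidate centers for all partitions are due to Ding and Xu~\cite{DX15} and to Bhattacharya, Jaiswal, and Kumar~\cite{BJK18}. Under fine-grained hypotheses, a dependence $2^{(k/\epsilon)^{1-o(1)}}$ is necessary already for complete points~\cite{CKSS26,KM26}.

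For $\Delta$-points, Lee and Schulman~\cite{LS13} gave a scheme for $k$-center with running time $2^{\Oh(\Delta k\log k(1+1/\epsilon^2))}nd$. They also proved that, unless $\mathrm{P}=\mathrm{NP}$, no approximation algorithm is polynomial in $k$ for every fixed $\Delta$, or in $\Delta$ for every fixed $k$. Marom and Feldman~\cite{MF19} constructed coresets for lines. Braverman, Jiang, Krauthgamer, and Wu~\cite{BJKW21} constructed coresets for $\Delta$-points. Combined with~\cite{EFG21}, these give a randomized $k$-means scheme with a running time of the additive form $\widetilde\Oh((k\Delta)^{\Oh(\min\{k,\Delta\})}nd+2^{\mathrm{poly}(k\Delta/\epsilon)}d^{\Oh(1)})$. We know of no earlier deterministic scheme of this type for $k$-means or $k$-median of $\Delta$-points, and of no earlier scheme, even randomized, for general norms.

\subsection{Overview of the Algorithm}

The algorithms of~\cite{EFG21,CO21} discover each center a few coordinates at a time, by sampling. We instead keep $k$ complete centers and improve them. The main subroutine takes a solution of value $F_0$ and returns one of value at most $\OPT+\epsilon F_0$.

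The first difficulty is that good centers need not be close to the optimal ones. Different points of an optimal cluster may be served by different current centers, each of them wrong on the coordinates that those points miss. We show that it is enough to copy at most $\Delta$ entries into one current center from the others, and that only $(2k)^{\Oh(\Delta)}$ such \emph{hybrids} have to be tried.

Starting from hybrids, we move one center at a time. As in the scheme of Abbasi et al.~\cite{ABB23}, which builds on~\cite{BHI02}, a subgradient of $f$ defines a distribution that gives noticeable mass to points that are better served by the optimum. We do not sample from it. We compute a short list of moves, one of which must be useful.

The second difficulty is to measure progress. The error of a center may be huge on rarely specified coordinates and tiny elsewhere, so the Euclidean distance to the optimum does not work. We use a potential that is logarithmic on the largest errors and quadratic on the rest. It bounds the number of moves by $\Oh(k(\Delta+1/\epsilon)\log(\Delta/\epsilon))$, whatever the scales of the errors.

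Repeating the subroutine turns a crude solution into a good one. To avoid $\log n$ repetitions for symmetric norms, we obtain the crude solution recursively from a suitable half of the input.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, $S-T$ for set difference, and $\|\cdot\|$ for the Euclidean norm. For a vector $v$ and a set $S$ of indices, $v_S$ agrees with $v$ on $S$ and is zero elsewhere. Running times count real arithmetic operations, comparisons and square roots. We use that selection, including weighted selection, takes deterministic linear time.

\subsection{Points with Missing Coordinates}

A $\Delta$-point is an element $x\in(\R\cup\{?\})^d$ with at most $\Delta$ entries equal to $?$. Its \emph{domain} is $\dom(x)=\{i: x_i\ne{?}\}$. For $c\in\R^d$, the vector $x-c$ has entries $x_i-c_i$ on $\dom(x)$ and zeros elsewhere. We put $\dist(x,c)=\|x-c\|$, and $\|v\|_x=\|v_{\dom(x)}\|$ for $v\in\R^d$. The triangle inequality in $\R^{\dom(x)}$ gives
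\begin{equation}\label{eq:triangle}
|\dist(x,c)-\dist(x,c')|\le\|c-c'\|_x\le\dist(x,c)+\dist(x,c').
\end{equation}
The input is a multiset $P$ of $n$ $\Delta$-points. We assume $d\ge3\Delta$. Otherwise we append coordinates on which all points are zero and delete them from the output, which increases no distance.

\subsection{Norm Clustering for $\Delta$-points}

A norm $f$ on $\R^P$ is \emph{monotone} if $0\le z\le z'$ implies $f(z)\le f(z')$. A \emph{solution} is a tuple $C=(c_1,\dots,c_k)$ of points of $\R^d$. Let $\delta_x(C)=\min_j\dist(x,c_j)$ and $\val(C)=f(\delta(C))$, and let $\OPT$ be the minimum value. The minimum is attained: for each assignment of points to centers, the objective is continuous and coercive in the center coordinates on which it depends. For $k$-means we take $f=\ell_2$ and square the value, which changes $\epsilon$ by a constant factor.

We access $f$ through an oracle. Given $z\ge0$, it returns in time $T_f$ a vector $w\ge0$ such that
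\begin{equation}\label{eq:oracle}
\ip wz=f(z)\qquad\text{and}\qquad\ip w{z'}\le f(z')\ \text{ for all }z'\ge0 .
\end{equation}
By monotonicity, the positive part of any subgradient at $z$ is such a vector.

\begin{definition}[\textbf{Plain norm}]
A monotone norm is \emph{plain} if it is invariant under permutations of the entries and, for vectors supported on a given set of $m$ entries, the oracle returns these entries of $w$ in time $\Oh(m)$.
\end{definition}

The $\ell_2$ norm is plain, with $w=z/\|z\|$ for $z\neq0$. So is the sum of the $\ell$ largest absolute values, where $w$ is the indicator of these entries. This includes $\ell_1$ and $\ell_\infty$.

\section{Finding a Better Solution}\label{sec:improve}

Our goal here is the following lemma, which is the core of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:improve}
There is a deterministic algorithm that, given a solution $A$, computes in time $\Gamma\cdot(nd+T_f)$ a solution $C$ with $\val(C)\le\OPT+\epsilon\,\val(A)$.
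\end{lemma}

\subsection{Overview of the Proof}

Suppose that $x$ belongs to the $j$-th optimal cluster and is closer to its optimal center $c_j^*$ than to the current center $c_j$, by a factor $1-\Omega(\epsilon)$. Then, on $\dom(x)$, the direction from $c_j$ to $x$ has correlation $\Omega(\sqrt\epsilon)$ with the error $c_j^*-c_j$. If the correlation comes from the $2\Delta$ largest errors, we identify one of them and halve it, which lowers the potential by $\Omega(1)$. Otherwise we move along a direction similar to $x-c_j$, which lowers it by $\Omega(\epsilon\Delta)$. Since we start from hybrids, the potential of each center can drop by only $\Oh(\Delta\log(\Delta/\epsilon))$ in total. The next three subsections provide the starting points, the directions and the potential.

\subsection{Hybrid Centers}

The idea of treating separately the few coordinates on which two centers differ most comes from~\cite{EFG21}. For centers $a,b$ of $A$, let $Z(a,b)$ be a set of $3\Delta$ coordinates with the largest values of $|a_i-b_i|$.

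\begin{definition}[\textbf{Hybrid}]
A \emph{hybrid} of $A$ is obtained from a center $a$ of $A$ by changing at most $\Delta$ entries. Each changed entry $a_i$ is replaced by $b_i$, for some center $b$ of $A$ with $i\in Z(a,b)$.
\end{definition}

There are at most $k\sum_{t\le\Delta}\binom{3k\Delta}{t}\le k(3ek)^\Delta$ hybrids, and they can be listed in time $(2k)^{\Oh(\Delta)}d$.

\begin{lemma}\label{lem:hybrid}
For every $c\in\R^d$ there is a hybrid $h$ such that $\|h-c\|_x\le4\|b-c\|_x$ for every $\Delta$-point $x$ and every center $b$ of $A$.
\end{lemma}

\begin{proof}
Choose a center $a$ of $A$ and a set $T$ of at most $\Delta$ coordinates that minimize $\|(a-c)_{[d]-T}\|$. Outside $T$, let $h$ agree with $a$. For $i\in T$, let $h_i$ be the value closest to $c_i$ among $a_i$ and all $b_i$ with $i\in Z(a,b)$.

Fix $x$ and $b$, and put $S=\dom(x)$, $Z=Z(a,b)$ and $r=\|(b-c)_S\|$. By the choice of $a$ and $T$ we have $\|(a-c)_{[d]-T}\|\le r$, and hence $\|(a-b)_{S-T}\|\le2r$. The set $(Z\cap S)-T$ has at least $\Delta$ elements and $T-Z$ has at most $\Delta$. By the definition of $Z$, it follows that $\|(a-b)_{T-Z}\|\le2r$.

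So the norm of $h-c$ is at most $r$ on $S-T$. On $S\cap T\cap Z$ we have $|h_i-c_i|\le|b_i-c_i|$, and the norm is at most $r$. On $(S\cap T)-Z$ we have $|h_i-c_i|\le|a_i-b_i|+|b_i-c_i|$, and the norm is at most $3r$. Altogether $\|h-c\|_x^2\le11r^2$.
\end{proof}

\subsection{Small Sets of Directions}

In this subsection, $(g_x)$ is a family of at most $n$ unit vectors of $\R^d$ and $(p_x)$ is a probability distribution on its indices. The first lemma is a version of Liberty's Frequent Directions~\cite{Lib13}. We include a proof that computes no eigenvalues.

\begin{lemma}\label{lem:subspace}
For every integer $D\ge2$, one can compute in time $D^{\Oh(1)}nd$ an orthonormal basis of a subspace $V$ of dimension less than $D$ such that $\sum_xp_x\ip{g_x}{z}^2\le\frac2D\|z\|^2$ for all $z\perp V$.
\end{lemma}

\begin{proof}
We maintain a positive semidefinite operator $B$ of rank less than $D$, stored as a matrix in an orthonormal basis of its range. Initially $B=0$. For each $x$ in turn, add $p_xg_xg_x^{\mathsf T}$ to $B$. If the rank reaches $D$, let $E$ be the range and $\Pi$ the projection onto $E$, and reduce the rank in two steps.

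First subtract $\lambda\Pi$, where $\lambda$ is the largest integer multiple of $p_x/D^2$ that leaves $B$ positive definite on $E$. There are at most $D^2$ values to test, because a unit vector $z\in E$ orthogonal to the previous range has $z^{\mathsf T}Bz\le p_x$. Now the least eigenvalue of $B$ on $E$ is at most $p_x/D^2$, so the inverse of $B$ on $E$ has trace at least $D^2/p_x$. Hence some basis vector $e$ of $E$ has $\beta:=e^{\mathsf T}B^{-1}e\ge D/p_x$. Second, subtract $ee^{\mathsf T}/\beta$. The result is positive semidefinite by the Cauchy--Schwarz inequality, and it vanishes on $B^{-1}e$, so its rank is less than $D$.

The total trace added is $1$, so the values $\lambda$ sum to at most $1/D$. The values $1/\beta$ also sum to at most $1/D$. Thus at the end $\sum_xp_xg_xg_x^{\mathsf T}-B$ has operator norm at most $2/D$, and we let $V$ be the range of $B$.
\end{proof}

Projection onto principal directions is a standard tool for $k$-means, see for example~\cite{FSS13}. We combine it with the usual greedy construction of a hitting set.

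\begin{lemma}\label{lem:directions}
Let $0<\gamma,\mu\le1/2$. In time $(\gamma\mu)^{-\Oh(1/\gamma)}nd$ one can compute a set $U$ of $\Oh(\gamma^{-2}\log\frac1{\gamma\mu})$ vectors of norm at most $1$ with the following property. If $\|y\|\le1$ and
\[
\sum_{x:\ \ip{g_x}{y}\ge\mu}p_x\ip{g_x}{y}^2\ge\gamma,
\]
then $\ip uy\ge\mu/2$ for some $u\in U$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:subspace} with $D=\lceil64/\gamma\rceil$, and let $\Pi$ be the projection onto $V$. Take a grid $\mathcal N\subset V$ of size $(\gamma\mu)^{-\Oh(1/\gamma)}$ that has a point within $\mu/8$ of every point of the unit ball of $V$. For $z\in\mathcal N$ let $X_z=\{x:\ip{g_x}{z}\ge5\mu/8\}$, and call $X_z$ \emph{heavy} if $p(X_z)\ge\gamma/2$. In any family of heavy sets, some index lies in at least a $\gamma/2$ fraction of the sets. So the greedy algorithm finds a set $Y$ of at most $1+\frac2\gamma\ln|\mathcal N|$ indices that meets all heavy sets. We output $U=\{\Pi g_x:x\in Y\}$.

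Let $y$ be as in the statement. The terms of the sum with $|\ip{g_x}{y-\Pi y}|>\frac14\ip{g_x}{y}$ contribute at most $16\cdot\frac2D\le\gamma/2$. The other terms therefore have total probability at least $\gamma/2$, and each of them satisfies $\ip{g_x}{\Pi y}\ge3\mu/4$. Hence $X_z$ is heavy for a grid point $z$ within $\mu/8$ of $\Pi y$. For $x\in Y\cap X_z$ we get $\ip{\Pi g_x}{y}=\ip{g_x}{\Pi y}\ge\mu/2$.
\end{proof}

\subsection{The Potential}

Put $M=2\Delta$, so that $M<d$. Let $\psi(t)=t$ for $0\le t\le1$ and $\psi(t)=1+\ln t$ for $t\ge1$. This function is increasing, concave and continuously differentiable. For a vector $z\in\R^d$ with positive entries, define
\[
\Phi(z)=\min_{\sigma>0}\Big(M\ln\sigma+\sum_{i\in[d]}\psi(z_i/\sigma)\Big).
\]
Its role is similar to that of the logarithm of the volume in the ellipsoid method.

\begin{lemma}\label{lem:potential}
The function $\Phi$ is well defined and nondecreasing in each entry, and $\Phi(tz)=\Phi(z)+M\ln t$ for $t>0$. If $\sigma$ is a minimizer for $z$ and $\omega_i=1/\max\{\sigma,z_i\}$, then
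\[
\sum_i\omega_iz_i=M\qquad\text{and}\qquad\Phi(z')\le\Phi(z)+\sum_i\omega_i(z_i'-z_i)\ \text{ for all positive }z'.
\]
\end{lemma}

\begin{proof}
The derivative of the minimized expression with respect to $\ln\sigma$ is $M-\sum_i\min\{1,z_i/\sigma\}$. It is continuous and nondecreasing, negative for small $\sigma$ and positive for large $\sigma$. So the minimum is attained at its zeros, where $\sum_i\omega_iz_i=M$. Monotonicity is clear, and the scaling rule follows by replacing $\sigma$ with $t\sigma$. For the inequality, use the same $\sigma$ for $z'$, and note that the concave function $s\mapsto\psi(s/\sigma)$ has derivative $\omega_i$ at $z_i$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:improve}}

Let $F_0=\val(A)$. If $F_0=0$ we return $A$, so assume $F_0>0$. Set
\[
\eta=\frac\epsilon6,\qquad\gamma=\frac\eta k,\qquad\mu=\frac{\sqrt\eta}4,\qquad\Lambda=\frac{3M}{\eta^3},\qquad\theta=\min\Big\{\frac38,\frac{\eta M}{128}\Big\}.
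\]

\paragraph{Moves.}
Let $C$ be a solution with $F=\val(C)>0$. Call the oracle on $\delta(C)$ and put $p_x=w_x\delta_x(C)/F$. This is a probability distribution, and below we consider only points with $p_x>0$. For each $j\in[k]$ let $r_{x,j}=\dist(x,c_j)>0$ and $g_{x,j}=(x-c_j)/r_{x,j}$. We compute two sets.
\begin{itemize}
\item The set $U_j$ contains the output of Lemma~\ref{lem:directions} for $(g_{x,j})_x$ with parameters $\gamma/16$ and $\mu$. It also contains the signed basis vectors $\pm e_i$ for all $i$ with $\sum_xp_x(g_{x,j})_i^2\ge\gamma\eta/(4M^3)$. There are at most $4M^3/(\gamma\eta)$ such $i$.
\item The set $Q_j$ consists of the quantiles $\min\{t:p(\{x:r_{x,j}\le t\})\ge s\gamma/M\}$ for the integers $1\le s\le M/\gamma$. It meets every closed interval that contains $r_{x,j}$ with probability at least $\gamma/M$.
\end{itemize}
A \emph{move} replaces one center $c_j$ by $c_j+2^{-s}q\,u$, where $u\in U_j$, $q\in Q_j$, and $s$ is an integer with $0\le s\le\lceil\log_2(8M/\eta^2)\rceil$. There are $(k\Delta/\epsilon)^{\Oh(1)}$ moves, and they are computed in time $(k/\epsilon)^{\Oh(k/\epsilon)}\Delta^{\Oh(1)}nd+T_f$.

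The algorithm starts from every $k$-tuple of hybrids of $A$, tries all sequences of at most
\[
L=\big\lceil kM\ln(\Lambda^2+1)/\theta\big\rceil=\Oh\big(k(\Delta+1/\epsilon)\log(\Delta/\epsilon)\big)
\]
moves, and returns the best solution seen. This takes time $\Gamma\cdot(nd+T_f)$.

\paragraph{Measuring progress.}
Fix an optimal solution $C^*$. Write $\delta_x^*=\delta_x(C^*)$, and let $j(x)$ be the index of an optimal center nearest to $x$. Let $h_j$ be the hybrid given by Lemma~\ref{lem:hybrid} for $c_j^*$. Taking for $b$ the center of $A$ nearest to $x$, and using~\eqref{eq:triangle}, we get
\[
\|c^*_{j(x)}-h_{j(x)}\|_x\le4(\delta_x(A)+\delta_x^*).
\]
The vector of these numbers has $f$-norm at most $8F_0$. By continuity, there are vectors $\tau^1,\dots,\tau^k\in\R^d$ with strictly positive entries such that
\begin{equation}\label{eq:tau}
|(c_j^*-h_j)_i|\le\Lambda\tau_i^j\ \text{ for all }i,j,\qquad\text{and}\qquad f\big((\|\tau^{j(x)}\|_x)_{x\in P}\big)\le9F_0/\Lambda .
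\end{equation}
They are used only in the analysis. For a solution $C$ define
\[
\Psi(C)=\sum_{j\in[k]}\Phi(z^j),\qquad\text{where}\quad z_i^j=(c_j^*-c_j)_i^2+(\tau_i^j)^2 .
\]
We always have $z_i^j\ge(\tau_i^j)^2$, and for $C=(h_1,\dots,h_k)$ we have $z_i^j\le(\Lambda^2+1)(\tau_i^j)^2$. By Lemma~\ref{lem:potential}, no solution has a potential below $\Psi(h_1,\dots,h_k)-kM\ln(\Lambda^2+1)$. So the next claim cannot apply $L+1$ times in a row starting from $(h_1,\dots,h_k)$, and Lemma~\ref{lem:improve} follows from it.

\begin{claim}
If $F=\val(C)>\OPT+\epsilon F_0$, then some move decreases $\Psi$ by at least $\theta$.
\end{claim}

\begin{proof}
Write $r_x=r_{x,j(x)}$ and $g_x=g_{x,j(x)}$, and let $\phi_x=1-\delta_x^*/r_x\le1$. Since $r_x\ge\delta_x(C)$ and $F>(1+\epsilon)\OPT$, property~\eqref{eq:oracle} gives
\[
\sum_xp_x\phi_x\ge1-\frac{\ip w{\delta^*}}F\ge1-\frac{\OPT}F\ge\frac{\epsilon}{1+\epsilon}\ge4\eta .
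\]
Call $x$ a \emph{witness} if
\begin{equation}\label{eq:witness}
\phi_x\ge\eta\qquad\text{and}\qquad\|\tau^{j(x)}\|_x\le\frac{\eta r_x}{2M}.
\end{equation}
The points that violate the first condition contribute at most $\eta$ to the sum. Those that violate the second have $\delta_x(C)\le2M\|\tau^{j(x)}\|_x/\eta$. By~\eqref{eq:oracle}, \eqref{eq:tau} and $F>\epsilon F_0$, their total probability is at most $\frac{2M}{\eta}\cdot\frac{9}{\Lambda\epsilon}=\eta$. Hence the witnesses contribute at least $2\eta$, and there is an index $j$ such that the witnesses with $j(x)=j$ contribute at least $2\gamma$. From now on we consider only these witnesses.

Put $v=c_j^*-c_j$, $\tau=\tau^j$ and $z=z^j$, and take $\sigma$ and $\omega$ from Lemma~\ref{lem:potential}. Define
\[
R=\sqrt{M\sigma},\qquad y_i=\sigma\omega_iv_i,\qquad H=\{i:z_i>\sigma\}.
\]
Since $\sigma\omega_i\le1$ and $\sum_i\omega_iz_i=M$, we have $\|y\|\le R$ and $|H|\le M$. If $\|u\|\le1$, then by Lemma~\ref{lem:potential} replacing $c_j$ with $c_j+tu$ changes $\Psi$ by at most
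\begin{equation}\label{eq:change}
\sum_i\omega_i\big((v_i-tu_i)^2-v_i^2\big)\le\frac{t^2-2t\ip uy}{\sigma}.
\end{equation}

Let $x$ be a witness. We have $\|r_xg_x-v_{\dom(x)}\|=\delta^*_x=(1-\phi_x)r_x$. This implies $\|v\|_x\le2r_x$ and, by taking the inner product with $g_x$, also $\ip{g_x}v\ge\phi_xr_x$. Squaring it gives $2r_x\ip{g_x}v\ge\|v\|_x^2+\phi_xr_x^2\ge2\sqrt{\phi_x}\,r_x\|v\|_x$. Thus
\begin{equation}\label{eq:angle}
\ip{g_x}v\ge\eta r_x\qquad\text{and}\qquad\ip{g_x}v\ge\sqrt{\phi_x}\,\|v\|_x .
\end{equation}
In particular $\|\tau\|_x\le\eta r_x\le\|v\|_x$. Each term $\omega_iz_i$ is at most $1$, and $x$ misses at most $\Delta$ coordinates. Therefore
\[
2\|v\|_x^2\ge\sum_{i\in\dom(x)}z_i\ge\sigma\sum_{i\in\dom(x)}\omega_iz_i\ge\sigma(M-\Delta)=\frac{R^2}2,
\]
and we conclude that
\begin{equation}\label{eq:scale}
R/2\le\|v\|_x\le2r_x .
\end{equation}

Call a witness \emph{spread} if $\ip{g_x}y\ge\frac12\ip{g_x}v$, and \emph{concentrated} otherwise. One of these two classes, say $X$, has $\sum_{x\in X}p_x\phi_x\ge\gamma$, and hence $p(X)\ge\gamma$.

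\paragraph*{Case 1: $X$ consists of the spread witnesses.}
By~\eqref{eq:angle} and~\eqref{eq:scale}, every $x\in X$ has $\ip{g_x}{y/R}\ge\sqrt{\phi_x}/4\ge\mu$. So $\sum_{x\in X}p_x\ip{g_x}{y/R}^2\ge\gamma/16$, and some $u\in U_j$ has $\ip uy\ge\mu R/2$.

For $x\in X$ we also have $\eta r_x/2\le\ip{g_x}y\le R\le4r_x$. Hence $Q_j$ contains a number $q\in[R/4,2R/\eta]$, and one of the allowed lengths $t=2^{-s}q$ lies in $[\mu R/4,\mu R/2]$. By~\eqref{eq:change}, this move decreases $\Psi$ by at least
\[
\frac{t\mu R}{2\sigma}\ge\frac{\mu^2R^2}{8\sigma}=\frac{\eta M}{128}.
\]

\paragraph*{Case 2: $X$ consists of the concentrated witnesses.}
Every $x\in X$ has $\ip{g_x}{v-y}>\frac12\ip{g_x}v$. The vector $v-y$ is supported on $H$, and its $i$-th entry is $v_i$ times a number in $[0,1]$. So there is $i\in H$ with $(g_x)_iv_i\ge\ip{g_x}v/(2M)>0$. The same $i$ works for all $x$ in a set $X'\subseteq X$ with $p(X')\ge\gamma/M$. For $x\in X'$ we have $i\in\dom(x)$, and \eqref{eq:witness}, \eqref{eq:angle} and~\eqref{eq:scale} give
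\[
|(g_x)_i|\ge\frac{\sqrt\eta}{2M}\qquad\text{and}\qquad\tau_i\le\frac{\eta r_x}{2M}\le|v_i|\le2r_x .
\]
The first inequality shows that $\pm e_i\in U_j$. The last two show that $Q_j$ contains a number $q\in[|v_i|/2,\,2M|v_i|/\eta]$, so one of the allowed lengths $t$ lies in $[|v_i|/2,|v_i|]$. Take $u=\operatorname{sign}(v_i)e_i$. Since $\omega_i=1/z_i\ge1/(2v_i^2)$, the left-hand side of~\eqref{eq:change} is at most $-\frac34\omega_iv_i^2\le-\frac38$.
\end{proof}

\section{Finding Candidate Centers for $k$-means}\label{sec:means}

For $k$-means, hybrids and directions let us approximate the mean of every subset of $P$.

\begin{lemma}\label{lem:means}
Let $A$ be a solution and $F=\sum_{x\in P}\delta_x(A)^2$. In time $2^{\Oh(\frac{k+\Delta}\epsilon\log\frac{k\Delta}\epsilon)}nd$ one can deterministically compute a set $\mathcal L\subset\R^d$ of size $2^{\Oh(\frac\Delta\epsilon\log\frac{k\Delta}\epsilon)}$ such that for every $Q\subseteq P$ some $c'\in\mathcal L$ satisfies
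\[
\cost(Q,c')\le\cost(Q)+\epsilon K,\qquad\text{where}\quad K=\cost(Q)+\sum_{x\in Q}\delta_x(A)^2+\frac Fk .
\]
\end{lemma}

We use the standard \emph{averaging argument} (Maurey; see also~\cite{IKI94}). If $Y$ is a random vector, then the average of some $s$ of its values is at squared distance at most $\mathbb E\|Y\|^2/s$ from $\mathbb EY$, because this holds in expectation for $s$ independent copies. We also need to guess the size of a subset without a factor $\log n$. The following form of Hardy's inequality does this.

\begin{lemma}\label{lem:sizes}
Let $F,\gamma>0$, and let $t_1,\dots,t_n\ge0$ satisfy $\sum_it_i^2\le F$. In time $\Oh(n)$ one can compute a set of at most $24/\gamma$ integers that meets $[m,2m)$ whenever some $m\ge1$ of the $t_i$ have sum at least $\sqrt{\gamma Fm}$.
\end{lemma}

\begin{proof}
Add zeros so that $n$ is a power of two. Let $G_s$ be $2^{-s/2}$ times the sum of the $2^s$ largest numbers. All $G_s$ are found in time $\Oh(n)$ by repeated median selection. We output all $2^s$ with $G_s^2\ge\gamma F/2$. For $m$ as in the statement, this includes the power of two in $[m,2m)$.

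Let $E_r$ be the sum of squares of the numbers whose rank in decreasing order lies in $(2^{r-1},2^r]$. By the Cauchy--Schwarz inequality, $G_s\le\sum_{r=0}^s2^{-(s-r)/2}\sqrt{E_r}$. The triangle inequality in $\ell_2$ then gives $\sum_sG_s^2\le(1-2^{-1/2})^{-2}F\le12F$, which bounds the size of the output.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:means}]
It suffices to reach the error $\Oh(\epsilon K)$ and rescale $\epsilon$. Put $s=\lceil1/\epsilon\rceil$ and $\xi=\epsilon^2/\Delta$. We call a set \emph{small} if it has $(k\Delta/\epsilon)^{\Oh(1)}$ elements. We construct $c'$ by a sequence of choices from sets that are computed without knowing $Q$, and $\mathcal L$ consists of the outcomes of all such sequences, together with all hybrids of $A$.

Let $m=|Q|\ge1$, $Q_i=\{x\in Q:i\in\dom(x)\}$ and $m_i=|Q_i|$. Let $c_i$ be the mean of $x_i$ over $Q_i$, or $0$ if $m_i=0$. Expanding the squares, as in~\cite{EFG21}, gives
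\begin{equation}\label{eq:excess}
\cost(Q,c')=\cost(Q)+\sum_im_i(c_i'-c_i)^2 .
\end{equation}
Choose the hybrid $h$ given by Lemma~\ref{lem:hybrid} for $c$, and put $v=c-h$. Let $a(x)$ be a center of $A$ nearest to $x$, and write $x-h=\rho_x+b_x$ with $\rho_x=x-a(x)$ and $b_x=(a(x)-h)_{\dom(x)}$. By~\eqref{eq:triangle}, $\sum_{x\in Q}\|a(x)-c\|_x^2\le2K$. Lemma~\ref{lem:hybrid} now yields
\begin{equation}\label{eq:moments}
\sum_im_iv_i^2=\sum_{x\in Q}\|v\|_x^2\le32K\qquad\text{and}\qquad\sum_{x\in Q}\|b_x\|^2\le50K .
\end{equation}
If $K=0$ we take $c'=h$, so assume $K>0$. Let $\bar\rho$ and $\bar b$ be the averages of $\rho_x$ and $b_x$ over $Q$. Then $(\bar\rho+\bar b)_i=\frac{m_i}mv_i$. The set $T=\{i:m_i<(1-\epsilon)m\}$ has at most $\Delta/\epsilon$ elements. Call $i$ \emph{important} if $i\in T$ and $m_iv_i^2>\xi K$. By~\eqref{eq:moments},
\[
\sum_{i\text{ not important}}m_i(v-\bar\rho-\bar b)_i^2\le32\epsilon^2K+|T|\xi K=\Oh(\epsilon K).
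\]
We will choose vectors $\tilde b$ and $\tilde\rho$ at squared distance $\Oh(\epsilon K/m)$ from $\bar b$ and $\bar\rho$, and for each important $i$ a number $\tilde v_i$ with $|\tilde v_i-v_i|\le\epsilon|v_i|$. Let $c_i'=h_i+\tilde v_i$ for important $i$, and $c_i'=(h+\tilde b+\tilde\rho)_i$ otherwise. By~\eqref{eq:excess}, \eqref{eq:moments} and $m_i\le m$, the error of $c'$ is $\Oh(\epsilon K)$.

\paragraph*{Choosing $\tilde b$.}
Let $N=\Delta+\lceil(800/\xi)^2\rceil$. For a center $a$ of $A$, let $Z_a$ consist of $\min\{N,d\}$ coordinates with the largest values of $|a_i-h_i|$. Since $x$ misses at most $\Delta$ of them,
\begin{equation}\label{eq:top}
|a(x)_i-h_i|\le\xi\|b_x\|/800\qquad\text{for all }i\notin Z_{a(x)}.
\end{equation}
Let $b_x'$ be $a(x)-h$ with the coordinates in $Z_{a(x)}-\dom(x)$ set to zero. By~\eqref{eq:top}, $\|b_x'-b_x\|^2\le\epsilon\|b_x\|^2$. So the average of $b_x'$ over $Q$ is at squared distance at most $50\epsilon K/m$ from $\bar b$, and the average of $\|b'_x\|^2$ is at most $200K/m$. By the averaging argument, $\tilde b$ can be taken as an average of $s$ vectors $b_x'$. Each of them has at most $k(N+1)^\Delta$ possible values.

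\paragraph*{Choosing $\tilde\rho$.}
Let $K'=\sum_{x\in Q}\|\rho_x\|^2+F/k\le K$ and $\ell=\sqrt{K'/m}$. Then $\sum_{x\in Q}\|\rho_x\|\le m\ell$. If $\|\bar\rho\|\le\sqrt\epsilon\,\ell$, take $\tilde\rho=0$. Otherwise $F>0$ and $\sum_{x\in Q}\|\rho_x\|\ge\sqrt{\epsilon Fm/k}$. So Lemma~\ref{lem:sizes}, applied to $(\|\rho_x\|)_{x\in P}$, gives a small set that contains $m$ up to a factor $2$. As $F/k\le K'\le2F$, we can also guess $K'$ up to a factor $2$. Thus we can choose a number $\lambda\in[8\ell,17\ell]$ from a small set.

For $x\in P$ with $\rho_x\ne0$ put $g_x=\rho_x/\|\rho_x\|$ and $p_x=\|\rho_x\|^2/F$. Let $U$ consist of $0$ and of the outputs of Lemma~\ref{lem:directions} for $\gamma=\epsilon/(4k)$ and all powers of two $\mu\in[\sqrt\epsilon/4,1/2]$. This set is small. We claim that $\bar\rho$ is within distance $\sqrt\epsilon\,\ell$ of the convex hull of $\lambda U$. If not, there is a unit vector $y$ with
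\[
t:=\ip{\bar\rho}y>\sqrt\epsilon\,\ell+\lambda\max_{u\in U}\ip uy .
\]
Then $\sqrt\epsilon\,\ell<t\le\ell$. Let $\mu$ be the power of two in $(\frac t{4\ell},\frac t{2\ell}]$. The points of $Q$ with $\ip{g_x}y<\mu$ contribute at most $\mu m\ell\le mt/2$ to $\sum_{x\in Q}\ip{\rho_x}y=mt$. By the Cauchy--Schwarz inequality, the sum of $\ip{\rho_x}y^2=Fp_x\ip{g_x}y^2$ over the other points of $Q$ is at least $mt^2/4\ge\gamma F$. So some $u\in U$ has $\lambda\ip uy\ge\lambda\mu/2\ge t$, a contradiction. By the claim and the averaging argument, $\tilde\rho$ can be taken as an average of $s$ elements of $\lambda U$.

\paragraph*{Choosing the important coordinates.}
Let $i$ be important and $t=|v_i|$. Since $m_iv_i=\sum_{x\in Q_i}(\rho_x+b_x)_i$, one of two cases occurs.

In the first case $\sum_{x\in Q_i}|(\rho_x)_i|\ge m_it/2$. Then $F>0$, and the Cauchy--Schwarz inequality gives
\[
\frac{\xi F}{4k}\le\frac{m_it^2}4\le\frac1{m_i}\Big(\sum_{x\in Q_i}|(\rho_x)_i|\Big)^2\le\sum_{x\in P}(\rho_x)_i^2\le F .
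\]
So $i$ is one of at most $4k/\xi$ coordinates with $\sum_{x\in P}(\rho_x)_i^2\ge\xi F/(4k)$. Lemma~\ref{lem:sizes}, applied to $(|(\rho_x)_i|)_{x\in P}$, gives a small set that contains some $\hat m\in[m_i,2m_i)$, and we have $\xi F/(k\hat m)\le t^2\le8F/\hat m$.

In the second case $\sum_{x\in Q_i}|(b_x)_i|\ge m_it/2$. By~\eqref{eq:moments}, the points with $\|b_x\|>200t/\xi$ contribute at most $50K\xi/(200t)<m_it/4$ to this sum. So some $x\in Q_i$ has
\[
t/4<|a(x)_i-h_i|\le\|b_x\|\le200t/\xi .
\]
By~\eqref{eq:top}, $i\in Z_{a(x)}$. Moreover, $t$ lies between $\xi/200$ and $4$ times $|a(x)_i-h_i|$.

In both cases we obtain a small family of pairs, each consisting of a coordinate and an interval whose endpoints have ratio $(k\Delta/\epsilon)^{\Oh(1)}$, and one pair consists of $i$ and an interval containing $t$. Subdivide each interval geometrically with ratio $1+\epsilon$ and allow both signs. This gives a small set that contains a suitable pair $(i,\tilde v_i)$ for every important $i$. We choose at most $\Delta/\epsilon$ pairs from it.

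The total number of choices is $2^{\Oh(\frac\Delta\epsilon\log\frac{k\Delta}\epsilon)}$. Computing $U$ takes time $(k/\epsilon)^{\Oh(k/\epsilon)}nd$, and the remaining work takes time $2^{\Oh(\frac\Delta\epsilon\log\frac{k\Delta}\epsilon)}nd$.
\end{proof}

The product $k\Delta/\epsilon$ in Theorem~\ref{thm:list} cannot be avoided.

\begin{proposition}\label{prop:lower}
For all $\Delta\ge1$, $\epsilon\le1/200$ and $k\ge1/\epsilon$, there is an instance on which every list with the property in Theorem~\ref{thm:list} has $2^{\Omega(k\Delta/\epsilon)}$ tuples.
\end{proposition}

\begin{proof}
Let $t=\lfloor1/(100\epsilon)\rfloor\ge2$, $q=k-t$ and $B=qt\Delta=\Omega(k\Delta/\epsilon)$. The coordinates form $t$ blocks of $\Delta$ pairs each. A point \emph{of type $l$} is the indicator vector of block $l$ with one entry erased in each pair of that block. The instance has $q$ copies of every such point.

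Consider the partitions in which each of the first $q$ parts contains one point of each type, and part $q+l$ contains the remaining points of type $l$. The erased entries in the first $q$ parts encode an arbitrary string of $B$ bits. The last $t$ parts have cost zero, and the center $0$ shows that the others have total cost at most $B$.

On each pair, the mean of one of the first $q$ parts is $(1/t,0)$ or $(0,1/t)$, depending on the bit. From a tuple of centers, decode every bit by comparing the two corresponding entries of the center. By~\eqref{eq:excess}, each wrong bit adds at least $(t-1)/(2t^2)\ge1/(4t)$ to the cost. So a $(1+\epsilon)$-approximate tuple has at most $4t\epsilon B\le B/25$ wrong bits. A Hamming ball of this radius contains at most $2^{B/4}$ strings, and hence the list has at least $2^{3B/4}$ tuples.
\end{proof}

\section{The Algorithm}\label{sec:algo}

It remains to find a constant-factor approximation from which to start. We use a branching version of the farthest-point rule of Gonzalez~\cite{Gon85}, with partially specified centers as in~\cite{EFG21}. A different use of this rule gives the $k$-center coresets for $\Delta$-points in~\cite{BJKW21}. Let $N_0=(k+1)^{k(\Delta+1)}$.

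\begin{lemma}\label{lem:farthest}
Given a nonempty multiset $G$ of $\Delta$-points, one can compute in time $\Oh(N_0k|G|d)$ a subset $Y\subseteq G$ and a family $\mathcal C$ of solutions, both of size at most $N_0$, with the following property. For every solution $C$ there is $C'\in\mathcal C$ such that
\[
\max\{\delta_x(C),\delta_x(C')\}\le4\Delta\max_{y\in Y}\delta_y(C)\qquad\text{for all }x\in G.
\]
\end{lemma}

\begin{proof}
We build a tree. Each node stores points $u_1,\dots,u_k\in\R^d$ and sets $I_1,\dots,I_k\subseteq[d]$, and at the root $u_j=0$ and $I_j=\emptyset$. At a node, let $\pi(x)=\min\{\dist(x,u_j):\dom(x)\subseteq I_j\}$, with $\min\emptyset=\infty$. Add a point $y\in G$ that maximizes $\pi$ to $Y$, and add $(u_1,\dots,u_k)$ to $\mathcal C$. For each $j$ with $\dom(y)\not\subseteq I_j$, create a child $j$ by copying the entries of $y$ on $\dom(y)-I_j$ into $u_j$ and adding these coordinates to $I_j$. Each $I_j$ grows at most $\Delta+1$ times along a path, so the tree has at most $N_0$ nodes.

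Given $C$, put $r=\max_{y\in Y}\delta_y(C)$ and walk down from the root. At a node with point $y$, let $c_j$ be a center nearest to $y$. Go to child $j$ if it exists, and stop otherwise. Along this walk $\|(u_l-c_l)_{I_l}\|\le\sqrt{\Delta+1}\,r$ for all $l$, since $u_l$ is assembled from at most $\Delta+1$ points within distance $r$ of $c_l$. At the last node $\dom(y)\subseteq I_j$. By~\eqref{eq:triangle}, every $x\in G$ has $\pi(x)\le\pi(y)\le(1+\sqrt{\Delta+1})r$. The tuple $C'$ of this node satisfies $\delta_x(C')\le\pi(x)$, and $\delta_x(C)\le\pi(x)+\sqrt{\Delta+1}\,r\le4\Delta r$.
\end{proof}

An \emph{improver} is an algorithm that maps an instance and a solution $A$ to a solution of value at most $2\,\OPT+\val(A)/4$. The recursion in the next lemma resembles the repeated halving used for matrix approximation in~\cite{CLM15}.

\begin{lemma}\label{lem:start}
An $8$-approximate solution can be computed with $\Oh(\log(2\Delta n\kappa_f))$ calls to an improver and additional time $2^{\Oh(k\Delta\log2k)}(nd+T_f)$. If $f$ is plain and the improver takes time $\Gamma'md$ on subinstances with $m$ points, where $\Gamma'\ge1$, then total time $2^{\Oh(k\Delta\log2k)}\Gamma'nd$ suffices.
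\end{lemma}

\begin{proof}
Suppose that $A$ is $\alpha$-approximate. Apply the improver, and replace $A$ by the result as long as the result has value less than $\val(A)/2$. This takes at most $1+\log_2\alpha$ calls. At the end $\val(A)/2\le2\,\OPT+\val(A)/4$, so $\val(A)\le8\,\OPT$.

For a general norm, apply Lemma~\ref{lem:farthest} to $G=P$, and let $C$ be optimal. Let $f_{\min}$ and $f_{\max}$ be the extreme values of $f$ on the standard basis. Every $\delta_y(C)$ is at most $\OPT/f_{\min}$, so $\val(C')\le nf_{\max}\cdot4\Delta\,\OPT/f_{\min}$. Thus the best member of $\mathcal C$ is $4\Delta n\kappa_f$-approximate, which proves the first statement.

Now let $f$ be plain. If $n<4N_0$, use the first statement. Otherwise split $P$ into groups with sizes between $2N_0$ and $4N_0$, apply Lemma~\ref{lem:farthest} to each group, and let $P'$ be the union of the sets $Y$. Then $|P'|\le n/2$. The restriction of $f$ to vectors supported on $P'$ is plain, and its optimum is at most $\OPT$. So recursion gives a solution $A$ with $f(\delta(A)_{P'})\le8\,\OPT$.

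Let $z$ be the vector that equals $\max_{y\in Y}\delta_y(A)$ on each group, where $Y$ is the subset of that group. Then $\delta(A)\le4\Delta z$. We can split $z$ into at most $4N_0$ vectors with disjoint supports, each with at most one nonzero entry per group. Each of them is dominated by a permutation of $\delta(A)_{P'}$. Hence $A$ is $128\Delta N_0$-approximate for $P$, and $\Oh(k\Delta\log2k)$ calls to the improver make it $8$-approximate. The number of points at least halves at each level of the recursion, which gives the stated time.
\end{proof}

Both theorems now follow.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:improve} with accuracy $1/4$ is an improver. Lemma~\ref{lem:start} gives a solution $A$ with $\val(A)\le8\,\OPT$ in time $\Gamma\cdot(nd+T_f)\log(2n\kappa_f)$, or in time $\Gamma\cdot nd$ if $f$ is plain. One more application of Lemma~\ref{lem:improve}, with accuracy $\epsilon/8$, gives value at most $(1+\epsilon)\OPT$. The four objectives named in the theorem come from plain norms.
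\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Let $f=\ell_2$. Summing the guarantee of Lemma~\ref{lem:means} over the parts of a partition shows that some tuple of $\mathcal L^k$ satisfies
\begin{equation}\label{eq:sum}
\sum_j\cost(P_j,c_j)\le(1+\epsilon)\sum_j\cost(P_j)+2\epsilon\,\val(A)^2 .
\end{equation}
For accuracy $1/32$ and an optimal partition, this shows that returning the best tuple of $\mathcal L^k$ is an improver. It takes time $2^{\Oh(k\Delta\log(2k\Delta))}md$ on $m$ points. So Lemma~\ref{lem:start} gives, within the claimed time, a solution $A$ with $\val(A)^2\le64\,\OPT^2\le64\sum_j\cost(P_j)$ for every partition. We apply Lemma~\ref{lem:means} to $A$ with accuracy $\epsilon/129$ and output $\mathcal L^k$. By~\eqref{eq:sum}, this list has the required property.
\end{proof}

\section{Concluding Remarks}

We have shown that clustering of $\Delta$-points has a deterministic approximation scheme for every monotone norm, with an exponent nearly linear in $k\Delta+k/\epsilon$. Our arguments leave three questions unanswered.

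First, for asymmetric norms the running time has the factor $\log(2n\kappa_f)$. It comes only from the starting solution, and we do not know whether it can be removed. Second, Lemma~\ref{lem:hybrid} and the potential depend on the coordinate axes, so we make no claim about general norms for arbitrarily oriented subspaces. Third, the exponent in Theorem~\ref{thm:main} contains two logarithmic factors, one from the number of moves and one from the cost of guessing each move. It would be interesting to remove either of them.

\end{document}
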